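# The cost of certifying Lipschitz constants in any architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone deep equilibrium models avoid the hardness of computing Lipschitz constants by using an architecture whose bound can be read off its parameters. We ask whether this strategy can be made lossless, using any architecture and any efficiently checkable certificate. Unless the polynomial hierarchy collapses, it cannot. For every $\varepsilon>0$ we give balanced classification tasks in $\mathbb R^n$ which a polynomial-size ReLU network solves with margin $1$ and global Lipschitz constant $n^{-1/2+\varepsilon}$. Every polynomial-size model that reaches this margin on noticeably more than half of the data has certified constant $\Omega(n^{-\varepsilon})$. The exponent $1/2$ in this gap is optimal. The result extends to certificates for individual inputs: our network has robust accuracy 100% up to radius $n^{1/2-\varepsilon}$, while no model and verifier achieve certified accuracy noticeably above 50% at radius $n^{\varepsilon}$.

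## 1 Introduction

The Lipschitz constant of a given network is NP-hard to compute (Virmaux & Scaman, 2018). This need not matter to someone who gets to choose the network. Pabbaraju et al. (2021) make that point with monotone deep equilibrium models (monDEQs). These have infinite effective depth, yet their Lipschitz constants obey a closed-form bound. In their MNIST experiment, changing the architecture and its certificate raises certified accuracy from 4% to 51%.

How far can this approach go? Suppose that a task is solved by a small network with a small Lipschitz constant. One would like it to be solved by a small model whose constant is *provably* almost as small. Hardness of verification does not exclude this, since the model may be replaced. A lower bound for one certificate does not exclude it either, since the certificate may be replaced too.

We show that replacing both does not suffice. Assuming $\mathsf{coNP}\not\subseteq\mathsf{AM}$, there is a single sequence of tasks on which every efficient certification method loses a factor of nearly $\sqrt n$ in normalized margin (Theorem 1). The competing model may have any architecture and may be found by unlimited computation. It has to match the labels only on slightly more than half of the data. The networks that solve our tasks are themselves monDEQs, and they are computed from the task description in polynomial time. The same gap holds when each test point receives its own proof of robustness (Theorem 2). Gaussian smoothing loses only $O(\sqrt n)$, so the exponent is sharp.

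The main construction turns a Boolean formula into a labeled linear code and an explicit decoder. If the formula is unsatisfiable, the decoder has a nearly optimal Lipschitz constant on the whole space. If it is satisfiable, *every* codeword has a nearby codeword with the opposite label. Any certified model that fits the labels therefore refutes the formula.

## 2 Background and Related Work

**Certificates by design** Write $L[f]$ for the Euclidean Lipschitz constant of $f$ and $\sigma$ for the ReLU. A monDEQ (Winston & Kolter, 2020) computes $f(x)=W_oz+b_o$, where
$$z=\sigma(Wz+Ux+b),\qquad I-\tfrac12(W+W^T)\succeq mI .$$
The bound of Pabbaraju et al. (2021) gives $L[f]\le\|W_o\|_2\|U\|_2/m$. Semidefinite certificates are available for explicit and implicit networks (Fazlyab et al., 2019; Revay et al., 2020). Certified architectures are universal when their size is unrestricted (Anil et al., 2019; Goujon, 2026; Murari et al., 2026). We study polynomial size.

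**Limits of verification** Katz et al. (2017) and Jordan & Dimakis (2020) prove hardness for a fixed network. Results that allow retraining concern particular methods, including interval arithmetic (Mirman et al., 2022; Wang et al., 2022), randomized smoothing (Blum et al., 2020), and layerwise Lipschitz constraints (arXiv:2612.49038). Unconditional lower bounds are known for linear and semidefinite formulations of Hamming-distance inequalities (arXiv:2612.35578). Our result requires a complexity assumption, but covers every proof system. Bubeck et al. (2019) and Degwekar et al. (2019) give tasks whose robust classifiers are hard to learn or evaluate, the latter using codes. Our robust classifiers are easy to construct and evaluate.

**Hardness of decoding** Nearest codeword problems have long been known to be hard to approximate within almost-polynomial factors (Arora et al., 1997; Dinur et al., 2003). A polynomial factor was announced by OpenAI (2026; cited from memory), using power sums along low-degree curves in characteristic two. Our tables follow that idea. Proposition 1 implies hardness within $n^{1-\varepsilon}$, a consequence for which we claim no priority. Its additional content is an efficient, globally Lipschitz decoder.

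We also use Kronecker substitution as in Guruswami et al. (2009), interpolation through subfield points as in Bhargava et al. (2022), and spaces of error locators as in Pellikaan (1992). The properties needed are proved below.

**The assumption** The class $\mathsf{AM}$ contains every language with a constant-round public-coin interactive proof (Babai & Moran, 1988). If $\mathsf{coNP}\subseteq\mathsf{AM}$, the polynomial hierarchy collapses to its second level (Boppana et al., 1987).

## 3 Lipschitz certificates for arbitrary architectures

### 3.1 The lower bound

A *task* consists of a linear code $\mathcal C\subseteq\mathbb F_2^n$ and a nonzero linear map $\chi:\mathcal C\to\mathbb F_2$. The input $x$ is uniform on $\mathcal C$, viewed as a subset of $\{0,1\}^n\subset\mathbb R^n$. Its label is $y(x)=(-1)^{\chi(x)}$, so the classes are balanced.

**Definition 1.** A *Lipschitz scheme* assigns a function $g_\pi:\mathbb R^n\to\mathbb R$ to each dimension $n$ and binary string $\pi$. It has two randomized algorithms.

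- The *evaluator* receives $\pi$, a point $x\in\{0,1\}^n$ and an integer $j\ge1$. In time polynomial in $n,|\pi|,j$, it returns a value within $1/j$ of $g_\pi(x)$ with probability at least $2/3$.
- The *verifier* receives $1^n$, $\pi$ and a rational $L$, and runs in polynomial time. If $L[g_\pi]>L$, it accepts with probability at most $1/3$.

The constant $L$ is *certified* if the verifier accepts with probability at least $2/3$. The *size* of the model is the bit length of $(\pi,L)$.

The string $\pi$ may contain both weights and a proof. The definition covers products of spectral norms, semidefinite and sum-of-squares certificates, branch-and-bound transcripts, and proofs in any sound formal system. It also covers rational monDEQs regardless of conditioning, because their equilibria are solutions of convex quadratic programs.

**Theorem 1** (Cost of Lipschitz certification). *Assume $\mathsf{coNP}\not\subseteq\mathsf{AM}$, and fix a rational $\varepsilon\in(0,1/4)$. There is a sequence of tasks with $n\to\infty$ for which the following hold.*

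*(a) Each task has a feedforward ReLU network $f$ of size $n^{O(1)}$, also representable as a monDEQ of size $n^{O(1)}$ with $m=1/2$, such that*
$$f(x)=y(x)\ \text{ for all }x\in\mathcal C,\qquad L[f]\le n^{-1/2+\varepsilon}.$$

*(b) Fix any Lipschitz scheme and any integer $c\ge1$. On all but finitely many of the tasks, if a model of size at most $n^c$ has certified constant $L$, and*
$$\mathbb P_x[\,y(x)g_\pi(x)\ge\gamma\,]\ge\tfrac12+n^{-c}$$
*for some $\gamma\ge n^{-c}$, then $L\ge\gamma/(2n^\varepsilon)$.*

Thus the normalized margin $\gamma/L$ is at least $n^{1/2-\varepsilon}$ for $f$, and at most $2n^\varepsilon$ for every certified competitor. In particular, this applies to the bound $\|W_o\|_2\|U\|_2/m$ and to any future refinement of it. We prove the theorem in Section 4.

### 3.2 The hard tasks

The following proposition, proved in Appendix A, is unconditional.

**Proposition 1.** *For every rational $\varepsilon\in(0,1/4)$, a polynomial-time algorithm maps a 3-CNF formula $\varphi$ to a basis of a code $\mathcal C\subseteq\mathbb F_2^n$ with $n\ge|\varphi|$, a linear map $\chi:\mathcal C\to\mathbb F_2$, and a Boolean circuit for a function $F:\{0,1\}^n\to[-1,1]$, with these properties.*

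1. *If $\varphi$ is satisfiable, some $w\in\mathcal C$ has $\chi(w)=1$ and Hamming weight at most $n^\varepsilon$.*
2. *If $\varphi$ is unsatisfiable, then $F=(-1)^\chi$ on $\mathcal C$, and*
$$|F(x)-F(x')|\le n^{\varepsilon-1}$$
*for all $x,x'\in\{0,1\}^n$ that differ in one bit.*

Here the circuit outputs the numerator of $F$ over a fixed denominator. Property 2 must hold far from the code as well as near it. We obtain it by multiplying the decoded label by the normalized dimension of a space of error locators. One bit flip changes this dimension very little, and the label can change only where the dimension is almost zero.

Appendix B converts $F$ into a network without losing its Lipschitz bound.

**Proposition 2.** *Given a circuit for $F$ whose one-bit differences are at most $\delta$, one can construct in polynomial time a rational ReLU network $f$ that equals $F$ on $\{0,1\}^n$ and satisfies*
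$$|f(x)-f(x')|\le\delta\|x-x'\|_1\qquad(x,x'\in\mathbb R^n).$$
*The same function has a polynomial-size monDEQ with $m=1/2$.*

## 4 Certified adversarial robustness

A Lipschitz bound is one way of proving that a prediction is robust. We now allow all such proofs.

**Definition 2.** A *robustness scheme* assigns a classifier $h_\pi$ on $\mathbb R^n$ to each $n$ and string $\pi$. Its randomized polynomial-time verifier receives $\pi$, a point $x\in\{0,1\}^n$, a label $y$, an integer $r$ and a proof $\pi'$. It accepts with probability at most $1/3$ unless $h_\pi=y$ throughout the closed ball of radius $r$ about $x$.

The *certified accuracy* of $\pi$ at radius $r$ is the fraction of $x\in\mathcal C$ for which some proof makes the verifier accept the label $y(x)$ with probability at least $2/3$.

**Theorem 2** (Cost of robustness certification). *Assume $\mathsf{coNP}\not\subseteq\mathsf{AM}$, and fix a rational $\varepsilon\in(0,1/4)$. There is a sequence of tasks with $n\to\infty$ satisfying Theorem 1(a) and the following. For every robustness scheme and integer $c\ge1$, on all but finitely many of the tasks, models and proofs of length at most $n^c$ give certified accuracy less than $\frac12+n^{-c}$ at radius $\lceil n^\varepsilon\rceil$.*

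By part (a), the classifier $\operatorname{sign}f$ withstands every perturbation of norm less than $n^{1/2-\varepsilon}$ at every data point. A constant classifier already has certified accuracy $1/2$.

*Proof.* Fix a scheme and $c$. Apply Proposition 1 to a formula $\varphi$ and put $r=\lceil n^\varepsilon\rceil$. Call an unsatisfiable $\varphi$ *easy* if $\chi=0$, or if models and proofs of length at most $n^c$ can reach certified accuracy $\frac12+n^{-c}$ at radius $r$.

We first show that infinitely many unsatisfiable formulas are not easy. Consider the following protocol for unsatisfiability.

1. If $\chi=0$, Arthur accepts. Otherwise Merlin sends a model $\pi$ of length at most $n^c$.
2. Arthur publicly samples $M=20n^{2c}$ independent uniform codewords.
3. Merlin sends a proof of length at most $n^c$ for each one.
4. Arthur checks each proof with the correct label and radius $r$, using majority votes to reduce each error probability to $1/(10M)$. He accepts if at least a fraction $\frac12+\frac12n^{-c}$ of the checks succeed.

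If $\varphi$ is easy, Hoeffding's inequality shows that Merlin can make Arthur accept with probability at least $1-e^{-10}-1/10$.

Suppose that $\varphi$ is satisfiable, and let $w$ be the codeword from Proposition 1. Then $\chi\ne0$. The pairs $\{x,x\oplus w\}$ partition $\mathcal C$. The members of a pair have opposite labels and are at distance at most $n^{\varepsilon/2}\le r$. Whatever model Merlin sends, the robustness claim is therefore true for at most half of the codewords. The model is fixed before sampling, so Arthur accepts with probability at most $e^{-10}+1/10$.

If only finitely many unsatisfiable formulas were not easy, we could hard-wire them into this protocol. That would give $\mathsf{coNP}\subseteq\mathsf{AM}$, a contradiction.

It remains to choose one sequence for all schemes. Certified accuracy depends only on the verifier, and there are countably many verifiers. Enumerate those that belong to robustness schemes. The first $i$ combine into one scheme, in which a tag on the model selects the verifier. Choose an unsatisfiable $\varphi_i$ that is not easy for this scheme with exponent $i+1$. Take its dimension larger than $i$ and than all earlier dimensions.

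Its map $\chi$ is nonzero, so it defines a task. The conclusion holds for verifier $j$ and exponent $c$ whenever $i\ge\max(j,c)$. Finally, Propositions 1 and 2 give $f=y$ on $\mathcal C$ and $L[f]\le n^{\varepsilon-1}\sqrt n$. □

*Proof of Theorem 1.* Use the tasks of Theorem 2. From a Lipschitz scheme, form a robustness scheme with models $(\pi,L,1^j)$ and classifiers $\operatorname{sign}g_\pi$. Its verifier checks the Lipschitz certificate and computes an estimate $\tilde g$ of $g_\pi(x)$ to accuracy $1/j$. Both steps are amplified to error probability $1/10$. It accepts if the certificate is accepted and
$$y\tilde g-1/j>Lr .$$
This is sound: a false robustness claim implies $L[g_\pi]>L$ or $yg_\pi(x)\le Lr$.

Suppose that a model satisfies the hypotheses of (b) with $L<\gamma/(2n^\varepsilon)$. Take $j=8n^c$. For large $n$ we have $r=\lceil n^\varepsilon\rceil\le\frac32n^\varepsilon$. At a point with margin at least $\gamma$, an accurate estimate gives
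$$y\tilde g-1/j\ge\gamma-2/j\ge3\gamma/4>Lr .$$
We obtain certified accuracy at least $\frac12+n^{-c}$ with a model of length at most $n^{c+1}$. By Theorem 2, this happens for only finitely many tasks. □

## 5 Tightness and other norms

**The exponent** Gaussian smoothing matches the exponent $1/2$ (Cohen et al., 2019; Salman et al., 2019). We recall the argument. Let $\bar f$ be a network clipped to $[-1,1]$, and set $g(x)=\mathbb E\,\bar f(x+\tau\xi)$ with $\xi\sim\mathcal N(0,I)$. Since $\nabla g(x)=\tau^{-1}\mathbb E[\bar f(x+\tau\xi)\xi]$, we have $L[g]\le1/\tau$ for every $f$. Evaluation by sampling makes this a Lipschitz scheme.

If $L[f]\le L$, choose $\tau=1/(2L\lceil\sqrt n\,\rceil)$. Then $|g-\bar f|\le1/2$ everywhere. Margin $1$ becomes margin at least $1/2$, with certified constant $O(L\sqrt n)$. This parallels the barrier of Goldreich & Goldwasser (2000) for lattice problems.

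**The assumption** For a rational ReLU network, the assertion $L[f]>L$ has a short witness: an activation pattern with a full-dimensional region and a gradient of norm greater than $L$. If $\mathsf{NP}=\mathsf{coNP}$, every true Lipschitz bound therefore has a short certificate. An unconditional version of Theorem 1 would prove $\mathsf{NP}\ne\mathsf{coNP}$.

**Other norms** For $1\le p\le2$, Proposition 2 gives $\ell_p$ Lipschitz constant at most $n^{\varepsilon-1/p}$. The pairs in Section 4 are at $\ell_p$ distance at most $n^\varepsilon$. The same proof gives a gap of $\Omega(n^{1/p-2\varepsilon})$.

For $2<p\le\infty$, pad the dimension to a power of two $n'<2n$ and multiply the data by a $\pm1$ Hadamard matrix. Paired points are then within distance $n^\varepsilon(n')^{1/p}$, while the true normalized margin is at least $n^{1/2-\varepsilon}(n')^{1/p}$. The gap is $\Omega(n^{1/2-2\varepsilon})$, including for $\ell_\infty$.

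## 6 Conclusion

Unless the polynomial hierarchy collapses, the best worst-case loss of an efficient Euclidean Lipschitz certificate has exponent $1/2$ in the dimension. This remains true when the model and its proof are designed together. Our tasks are artificial, and the polynomial in the reduction grows as $\varepsilon$ decreases. The theorems do not predict the gap on image data. They show that a general guarantee of tight certification must use more about the data than the existence of a small Lipschitz classifier.

## References

C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

arXiv:2612.35578. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.

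arXiv:2612.49038. Depth bounds for 1-Lipschitz neural networks.

L. Babai, S. Moran. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *JCSS*, 1988.

V. Bhargava, S. Ghosh, M. Kumar, C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. *STOC*, 2022.

A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

R. Boppana, J. Håstad, S. Zachos. Does co-NP have short interactive proofs? *Information Processing Letters*, 1987.

S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

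I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.

M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.

O. Goldreich, S. Goldwasser. On the limits of nonapproximability of lattice problems. *JCSS*, 2000.

A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.

M. Jordan, A. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.

G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

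M. Mirman, M. Baader, M. Vechev. The fundamental limits of neural networks for interval certified robustness. *TMLR*, 2022.

D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026.

C. Pabbaraju, E. Winston, J. Z. Kolter. Estimating Lipschitz constants of monotone deep equilibrium models. *ICLR*, 2021.

R. Pellikaan. On decoding by error location and dependent sets of error positions. *Discrete Mathematics*, 1992.

M. Revay, R. Wang, I. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.

H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.

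A. Virmaux, K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.

Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. *POPL*, 2022.

E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

## A Proof of Proposition 1

Set $t=\lceil4/\varepsilon\rceil$. Let $\nu$ be the least power of two exceeding both $|\varphi|$ and a sufficiently large constant depending on $t$. Define
$$J=\nu^t,\qquad q=\nu^{t+2},\qquad s=\log_2q,\qquad D=J^t,\qquad R=D/4,\qquad \Delta=tJ .$$
Let $N$ be the least multiple of $s$ with $N\ge\nu$, so $N\le2\nu$. The field $\mathbb K=\mathbb F_{2^N}$ contains $\mathbb F_q$, and can be constructed in deterministic polynomial time (Shoup, 1990). Throughout this appendix, "linear" means $\mathbb F_2$-linear unless stated otherwise. Fix a linear map $\eta:\mathbb K\to\mathbb F_2$ with $\eta(1)=1$.

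### A.1 Encoding the formula

A *program* is a list of nodes $a=0,\dots,S-1$, some designated as outputs. Given a parameter $\omega$ and an initial value $\mu_0$ in the algebraic closure $\overline{\mathbb K}$, each later node computes one of
$$\mu_a=\omega\mu_b,\qquad \mu_a=\sqrt{\mu_b},\qquad \mu_a=\beta\mu_b+\beta'\mu_{b'},\tag{1}$$
where $b,b'<a$ and $\beta,\beta'\in\mathbb K$ are fixed. Square roots are unique and additive in characteristic two. Write $\mathsf Z$ for multiplication by $\omega$ and $\mathsf C$ for the square root.

Choose linearly independent $\beta_1,\dots,\beta_\nu\in\mathbb K$. Associate with $\omega\in\mathbb K$ the assignment whose $j$th bit is $\operatorname{Tr}(\beta_j\omega)$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Every assignment arises this way. Define
$$\mathsf B_j=\sum_{i=0}^{N-1}\beta_j^{2^i}\,\mathsf C^{N-i}\,\mathsf Z\,\mathsf C^i .$$
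For $\omega,\mu\in\mathbb K$ we have $\mathsf C^{N-i}\mathsf Z\mathsf C^i\mu=\omega^{2^i}\mu$. Hence $\mathsf B_j\mu=\operatorname{Tr}(\beta_j\omega)\mu$.

Our program has the two outputs
$$\mathsf C^N\mu_0-\mu_0,\qquad \mathsf C^N\mathsf Z\mu_0-\mathsf Z\mu_0,\tag{2}$$
and one output for each clause. The latter is obtained from $\mu_0$ by applying, in succession, $1+\mathsf B_j$ for each positive literal and $\mathsf B_j$ for each negative literal, where $j$ is the literal's variable. The program has $S=O(\nu^3)$ nodes.

Suppose $\mu_0\ne0$. The outputs (2) vanish exactly when $\mu_0,\omega\in\mathbb K$. In that case a clause output equals $\mu_0$ if the clause is violated, and zero otherwise. Thus, for $\mu_0\neq0$,
$$\text{all outputs vanish}\iff \mu_0,\omega\in\mathbb K\text{ and }\omega\text{ encodes a satisfying assignment}.\tag{3}$$

We next remove $\omega$ from the equations. A family $(p_a)$ of $\mathbb K$-valued linear functionals on polynomials in $\mathbb F_2[T]$ *obeys the program at $g$* if, according to the type of node $a$,
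$$p_a(g)=p_b(Tg),\qquad p_a(g)^2=p_b(g^2),\qquad p_a(g)=\beta p_b(g)+\beta'p_{b'}(g),\tag{4}$$
and $p_a(g)=0$ at every output. These conditions are linear in the family, and separately linear in $g$. They also make sense for functionals on an ideal of a quotient of $\mathbb F_2[T]$.

**Lemma 1.** *Suppose $\varphi$ is unsatisfiable. Let $\psi\in\mathbb F_2[T]$ be nonzero, and let $\mathcal I$ be an ideal of $\mathcal A=\mathbb F_2[T]/(\psi)$. If linear maps $e_a:\mathcal I\to\mathbb K$ obey the program at every $g\in\mathcal I$, then all of them vanish.*

*Proof.* The first output in (2) gives $e_0(g^{2^N})=e_0(g)^{2^N}=e_0(g)$. Iterating shows that $e_0$ vanishes on the nilpotent elements of $\mathcal I$.

Modulo its nilpotents, $\mathcal A$ is a product of finite fields, and the image of $\mathcal I$ is the product of some of them. Let $\Omega\subset\overline{\mathbb K}$ consist of the roots of the corresponding irreducible factors of $\psi$. By independence of field embeddings and a dimension count, the evaluations at points of $\Omega$ form a $\overline{\mathbb K}$-basis of the linear maps from this product to $\overline{\mathbb K}$. Hence
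$$e_0(g)=\sum_{\omega\in\Omega}\mu_0(\omega)g(\omega)\qquad(g\in\mathcal I).$$

Induction using (4) gives $e_a(g)=\sum_\omega\mu_a(\omega)g(\omega)$, where $\mu_a(\omega)$ is computed by (1) with parameter $\omega$. By independence, every output $\mu_a(\omega)$ vanishes for every $\omega\in\Omega$. Since $\varphi$ is unsatisfiable, (3) forces every $\mu_0(\omega)$ to be zero. □

### A.2 The code

A word $x$ consists of one table $X_a:\mathbb F_q^t\to\mathbb K$ for each node. We write its entries in a fixed binary basis, so that $n=SNq^t$. For $G\in\mathbb F_2[V_1,\dots,V_t]$, put
$$\ell_a(G)=\sum_{v\in\mathbb F_q^t}X_a(v)G(v).$$
Say that $x$ *passes* $G$ if $(\ell_a)$ obeys the program at $G$, with $V_1$ in place of $T$, and
$$\ell_a\big((V_i^J-V_{i+1})G\big)=0\qquad\text{for all }a\text{ and }1\le i<t.\tag{5}$$
Define
$$\mathcal C=\{x:\ x\text{ passes every }G\text{ of total degree at most }4\Delta\},\qquad \chi(x)=\eta(\ell_0(1)).$$
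It suffices to impose the conditions on monomials. This gives polynomially many binary linear equations, from which a basis of $\mathcal C$ can be computed.

**Lemma 2.** *If $\varphi$ is satisfiable, some $w\in\mathcal C$ has $\chi(w)=1$ and weight at most $SNq$.*

*Proof.* Let $\omega\in\mathbb K$ encode a satisfying assignment. Run (1) from $\mu_0=1$, and set
$$P=(\omega,\omega^J,\dots,\omega^{J^{t-1}}).$$
Write $\mathbb K=\mathbb F_q(\alpha)$. There is a curve $\Gamma\in\mathbb F_q[u]^t$ of degree less than $N$ with $\Gamma(\alpha)=P$.

If $\deg G\le8\Delta$, then $\deg(G\circ\Gamma)\le16t\nu^{t+1}<q$. Lagrange interpolation gives coefficients $c_u\in\mathbb K$, independent of $G$, such that
$$G(P)=\sum_{u\in\mathbb F_q}c_u\,G(\Gamma(u)).$$
Set $X_a(v)=\mu_a\sum_{u:\Gamma(u)=v}c_u$. Each table has at most $q$ nonzero entries, and $\ell_a(G)=\mu_aG(P)$ whenever $\deg G\le8\Delta$.

Every polynomial used in the definition of $\mathcal C$ has degree at most $8\Delta$. The program conditions follow from (1) and (3), and (5) follows from $P_i^J=P_{i+1}$. Finally, $\ell_0(1)=1$. □

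### A.3 The decoder

Let $\kappa(G)=G(T,T^J,\dots,T^{J^{t-1}})$. Call a monomial *reduced* if its exponents of $V_1,\dots,V_{t-1}$ are less than $J$. By base-$J$ expansion, $\kappa$ maps the reduced monomials bijectively to the powers of $T$. Let $g\mapsto\hat g$ be the resulting linear lift. Then $\kappa(\hat g)=g$, and $\deg\hat g\le\Delta$ whenever $\deg g<D$.

For an arbitrary word $x$, define its linear space of *locators* by
$$\mathcal L(x)=\{\lambda\in\mathbb F_2[T]:\ \deg\lambda\le R,\ \ x\text{ passes }\hat\lambda G\text{ whenever }\deg G\le3\Delta\}.$$
For $\lambda\in\mathcal L(x)$ and $\deg G\le3\Delta$, we have
$$\ell_a(\hat\lambda G)=\ell_a\big(\hat\lambda\,\widehat{\kappa(G)}\big).\tag{6}$$
Indeed, $G$ is brought to reduced form by repeatedly replacing a factor $V_i^J$ in a monomial by $V_{i+1}$. This never raises the degree, and each replacement preserves the left side by (5).

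For nonzero $\lambda\in\mathcal L(x)$, a *$\lambda$-completion* of $x$ is a family $(p_a)$ of linear functionals on polynomials of degree less than $D$ with two properties. It obeys the program at every $g$ of degree less than $D/2$, and
$$p_a(\lambda g)=\ell_a(\hat\lambda\hat g)\qquad\text{whenever }\deg(\lambda g)<D.\tag{7}$$
A completion need not exist.

We record two consequences of (7) alone. First, (6) gives
$$p_a(\lambda\,\kappa(G))=\ell_a(\hat\lambda G)\qquad\text{if }\deg G\le3\Delta,\ \ \deg(\lambda\kappa(G))<D.\tag{8}$$
Second, suppose $\deg(\lambda g)<D/2$ and put $H=\hat\lambda\hat g$. Apply (8) with $G=\hat g$, $V_1\hat g$ and $\hat\lambda\hat g^2$. The values of $p_a$ at $\lambda g$, $T\lambda g$ and $(\lambda g)^2$ are then the values of $\ell_a$ at $H$, $V_1H$ and $H^2$. Since $x$ passes $H$,
$$\text{a family satisfying (7) obeys the program at all multiples of }\lambda\text{ of degree}<D/2.\tag{9}$$

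**Lemma 3.** *Suppose $\varphi$ is unsatisfiable, and let $\lambda,\lambda'\in\mathcal L(x)$ be nonzero. There is at most one $\lambda$-completion, and every $\lambda$-completion is a $\lambda'$-completion.*

*Proof.* The difference of two $\lambda$-completions vanishes on multiples of $\lambda$. It therefore defines functionals on $\mathbb F_2[T]/(\lambda)$. Every class has a representative of degree less than $D/2$, so these functionals obey the program. They vanish by Lemma 1.

Now let $p$ be a $\lambda$-completion. Choose a family $p'$ satisfying (7) for $\lambda'$. This is possible because (7) prescribes linear maps on a subspace, and we may extend them arbitrarily. By (8),
$$p_a(\lambda\lambda'g)=\ell_a(\hat\lambda\hat\lambda'\hat g)=p'_a(\lambda\lambda'g)\qquad\text{if }\deg(\lambda\lambda'g)<D.$$
Thus $e=p-p'$ defines functionals on $\mathcal A=\mathbb F_2[T]/(\lambda\lambda')$.

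Each element of the ideal $\lambda'\mathcal A$ is represented by a multiple of $\lambda'$ of degree less than $\deg(\lambda\lambda')\le D/2$. At that representative, $p$ obeys the program by definition and $p'$ obeys it by (9). Lemma 1 shows that $e$ vanishes on $\lambda'\mathcal A$. Hence $p$ satisfies (7) for $\lambda'$. □

To compute $F(x)$, first compute $\mathcal L(x)$. If this space is zero, return $0$. Otherwise choose a nonzero locator and solve for a completion $p$. Return $0$ if none exists, and otherwise return
$$F(x)=(-1)^{\eta(p_0(1))}\,\frac{\dim\mathcal L(x)}{R+1}.\tag{10}$$
All steps are binary linear algebra in polynomial dimension. A circuit for $F$ can therefore be constructed in polynomial time.

### A.4 The Lipschitz bound

Suppose $\varphi$ is unsatisfiable. By Lemma 3, neither the existence nor the value of the completion depends on the chosen locator.

If $x\in\mathcal C$, every polynomial of degree at most $R$ is a locator. By (9) with $\lambda=1$, the family $p_a(g)=\ell_a(\hat g)$ is a completion. Thus $F(x)=(-1)^{\chi(x)}$.

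Now let $x,x'$ differ in one bit, belonging to a table entry at $v\in\mathbb F_q^t$. Since $\hat\lambda(v)\in\mathbb F_q$, the space
$$\mathcal N=\{\lambda:\ \deg\lambda\le R,\ \hat\lambda(v)=0\}$$
has codimension at most $s$. For $\lambda\in\mathcal N$, every polynomial used to test whether $\lambda$ is a locator is a multiple of $\hat\lambda$, and so vanishes at $v$. Therefore
$$\mathcal L(x)\cap\mathcal N=\mathcal L(x')\cap\mathcal N=:\mathcal L_0 .$$
Both locator spaces have dimension between $\dim\mathcal L_0$ and $\dim\mathcal L_0+s$.

If $\mathcal L_0=0$, both $|F(x)|$ and $|F(x')|$ are at most $s/(R+1)$. Otherwise choose a nonzero $\lambda\in\mathcal L_0$. The equations (7) are identical for $x$ and $x'$. Either both values of $F$ are zero, or both have the same sign in (10). In all cases,
$$|F(x)-F(x')|\le\frac{2s}{R+1}\le\frac{8s}{D}.$$

It remains to compare the parameters. For large $\nu$ we have $SN\le\nu^5$ and $8s\le\nu^2$. Hence
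$$n\ge\nu^{t(t+2)},\qquad SNq\le\nu^{t+7},\qquad \frac{8sn}{D}\le\nu^{2t+7}.$$
Since $\varepsilon t(t+2)\ge4(t+2)\ge2t+7$, the last two quantities are at most $n^\varepsilon$. Together with Lemma 2, this proves Proposition 1. □

## B Proof of Proposition 2

We compute the extension of Lovász (1983) exactly. Clip the input by setting $u_i=\sigma(x_i)-\sigma(x_i-1)$. Minima and maxima are ReLU operations, so a network with $O(n^2)$ units sorts these values:
$$1=u_{(0)}\ge u_{(1)}\ge\dots\ge u_{(n)}\ge u_{(n+1)}=0 .$$
Let $a^j\in\{0,1\}^n$ indicate the $j$ largest coordinates, with ties broken in a fixed order. For $0\le j\le n$, compute
$$d_j=u_{(j)}-u_{(j+1)},\qquad b_i^j=\min\{\sigma(u_i-u_{(j+1)}),\,d_j\}.$$
Then $b^j=d_ja^j$, including when $d_j=0$.

Write the circuit for $F$ with AND and NOT gates. Run it on $b^j$, replacing AND by the minimum and NOT by $b\mapsto d_j-b$. Each wire carries $d_j$ times its Boolean value on $a^j$. We may encode the numerator of $F$ as a difference of two binary integers, so a linear combination of output wires equals $d_jF(a^j)$. Summing gives
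$$f(x)=\sum_{j=0}^nd_jF(a^j)=F(0)+\sum_{j=1}^nu_{(j)}\big(F(a^j)-F(a^{j-1})\big).$$

This function is continuous and equals $F$ at Boolean points. On each region with a fixed ordering of $u$, it is affine in $u$ with coefficients of magnitude at most $\delta$. Clipping is nonexpansive in $\ell_1$, which proves the Lipschitz bound.

Finally, order the hidden units topologically. They satisfy $z=\sigma(W_0z+U_0x+b_0)$ with $W_0$ strictly lower triangular. Multiply unit $i$ by $\theta^i$, and adjust the input weights, biases and output weights accordingly. By positive homogeneity, the function is unchanged. The new recurrent matrix has entries $W_{ij}=\theta^{i-j}(W_0)_{ij}$.

Choose a rational $\theta\in(0,1]$ of polynomial bit length with $\theta\|W_0\|_F\le1/2$. Then $\|W\|_2\le\|W\|_F\le1/2$, so $I-\frac12(W+W^T)\succeq\frac12I$. All weights have polynomial bit length. □
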